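# Local Privacy-Distortion Tradeoffs for General Distortions and Continuous Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—Under local differential privacy, each record is randomized before it is published. For a class of binary sources under Hamming distortion, Sarwate and Sankar found the least privacy risk $\varepsilon$ compatible with a given distortion, and showed that it jumps at the maximum distortion. We give an exact variational formula for this risk, valid for every class of sources and every lower semicontinuous distortion on a compact reproduction alphabet. For closed classes and continuous distortions on compact alphabets we also determine the jump. We then evaluate the tradeoff. When the distortion is a metric with compact closed balls and finite means, the optimal distortion lies between one half and twice a worst-case mean expectile at every $\varepsilon$, and both constants are sharp. For the $r$-th power of a norm on $\mathbb R^k$ we find the exact leading term as $\varepsilon\to\infty$, under $(\varepsilon,\delta)$-privacy with fixed $\delta<1$. This holds for every closed convex class with a bounded moment of order greater than $r(k+r)/k$, and that order cannot be lowered.**

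## I. Introduction

Many records that institutions are asked to publish are measurements, such as incomes, meter readings and locations. An error in such a record has a size, and the record itself may be unbounded. A publisher who must randomize each record would like to know how much accuracy can survive, and how the answer depends on what is known about the population.

Sarwate and Sankar [1] posed this as a robust rate-distortion problem. The source lies in a known class $\mathcal P$, and one locally private channel must achieve distortion $D$ throughout the class. For Bernoulli sources with $0<p_{\min}\le p\le p_{\max}<1/2$ and Hamming distortion, they proved that the least privacy risk is $\log\frac{1-D}{D}$ when $D<p_{\max}$, and zero when $D=p_{\max}$. They asked about other distortions, continuous sources and approximate privacy.

Hamming distortion on larger alphabets was studied by Kalantari, Sankar and Sarwate [2] and, with approximate privacy, by Zhong and Bu [3]. For finite alphabets and other utilities, optimal channels can be computed by linear programming [4]–[6]. For a known prior on the line, Ghazi et al. [7] showed that randomized response on bins is optimal. Park, Yoon and Lee [8] solved the unbiased squared-error problem on an interval for small $\varepsilon$.

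In this paper we remove the restrictions to binary data and Hamming distortion. Theorem 1 gives the exact tradeoff for lower semicontinuous distortions on a compact reproduction alphabet, and the jump under further compactness and continuity assumptions. It contains the theorem of [1]. Its formula is variational, and on finite alphabets it amounts to linear programming duality.

Our main contribution is to evaluate the tradeoff explicitly. Theorem 2 does so within a sharp factor of two for metrics with compact closed balls, and within a constant factor under $(\varepsilon,\delta)$-privacy. Theorem 3 gives the exact leading term as $\varepsilon\to\infty$ in $\mathbb R^k$, for closed convex classes with enough moments. Theorem 4 shows how this law changes for classes with fewer moments. To our knowledge these three results are new even for $\delta=0$.

## II. Problem models

Notation: we write $\lambda=e^\varepsilon$ and $t_+=\max(t,0)$. The mass of a measure $m$ is $|m|$, and $\pi_x$ is the point mass at $x$. Measures on metric spaces carry the weak topology, and "lsc" means lower semicontinuous. The function

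$$\psi(t)=t_+-\lambda(-t)_+=\min(t,\lambda t)$$

is concave, increasing and positively homogeneous, and $\psi(t+\eta)\ge\psi(t)+\eta$ for $\eta\ge0$.

We use the Kneser–Fan minimax theorem [9] in the following form. Let $K$ be compact and convex and let $C$ be convex. If $F:K\times C\to\mathbb R$ is convex and lsc in its first argument and concave in its second, then $\min_K\sup_CF=\sup_C\min_KF$.

### A. Distortion and classes of sources

The source alphabet $\mathcal X$ is a measurable space, and the reproduction alphabet $\mathcal Y$ is a compact metric space. The distortion $d:\mathcal X\times\mathcal Y\to[0,\infty]$ is jointly measurable and lsc in $y$. This includes all finite alphabets and the logarithmic loss on a finite alphabet.

It also includes powers of a metric with compact closed balls, such as a norm on $\mathbb R^k$. We adjoin a point $\infty$ to the reproduction alphabet and set $d(x,\infty)=\infty$. This does not change the optimum, since that output can be replaced by any fixed point.

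The class $\mathcal P$ is a nonempty set of distributions on $\mathcal X$. Expected distortion is linear in the source, so we assume without loss that $\mathcal P$ is convex.

### B. Differential privacy

A channel $Q$ with output laws $Q_x$ is $(\varepsilon,\delta)$-private if $Q_x(S)\le\lambda Q_{x'}(S)+\delta$ for all $x,x'$ and measurable $S$. Let

$$D^*(\mathcal P,\varepsilon,\delta)=\inf_{Q\ (\varepsilon,\delta)\text{-private}}\ \sup_{P\in\mathcal P}\mathbb E_{P\times Q}\,d(X,Y).$$

We omit $\delta$ when it is zero and write $P$ for $\{P\}$. The least privacy risk and the maximum distortion are

$$\varepsilon^*(\mathcal P,D)=\inf\{\varepsilon\ge0:D^*(\mathcal P,\varepsilon)\le D\},\qquad D_{\max}(\mathcal P)=D^*(\mathcal P,0).$$

When $d$ is a power of a metric, we may publish $x$ with probability $\delta$ and otherwise use an $\varepsilon$-private channel. Hence

$$D^*(\mathcal P,\varepsilon,\delta)\le(1-\delta)D^*(\mathcal P,\varepsilon).\tag{1}$$

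### C. Private channels

Every $\varepsilon$-private channel has a *base*, a measure $m$ with $m\le Q_x\le\lambda m$ for all $x$. To construct it, let $m(S)$ be the infimum of $\sum_jQ_{x_j}(S_j)$ over finite measurable partitions of $S$ and inputs $x_j$. This is the blanket measure of [10]. It belongs to the compact convex set $\mathcal M=\{m:1/\lambda\le|m|\le1\}$.

For $m\in\mathcal M$ define

$$a_m(x)=\inf\{a\ge0:\ |m|+(\lambda-1)\,m\{y:d(x,y)\le a\}\ge1\},$$

with $\inf\emptyset=\infty$. Let $Q^m_x$ have $m$-density $\lambda$ where $d(x,y)<a_m(x)$ and $1$ where $d(x,y)>a_m(x)$. On ties, use a constant in $[1,\lambda]$ that makes the total mass one. Then $Q^m$ is an $\varepsilon$-private channel with the two-level form of [4].

Put $d_N=\min(d,N)$. If $Q$ has base $m$, the density of $Q_x$ lies in $[1,\lambda]$. So for every real $a$,

$$\int d_N(x,y)\,Q_x(dy)\ge a+\int\psi(d_N(x,y)-a)\,m(dy),\tag{2}$$

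and the same holds for $d$. Equality holds in (2) for $Q=Q^m$ and $a=\min(a_m(x),N)$.

Thus $R^N_m(x)=\int d_N(x,y)Q^m_x(dy)$ is the maximum over $a$ of the right side of (2). In particular, it is convex and lsc in $m$. Moreover, $Q^m$ has the least distortion at every input among channels with base $m$.

## III. General distortion

### A. Arbitrary alphabets with arbitrary distortion

For a source $P$ and a bounded measurable $\alpha:\mathcal X\to\mathbb R$, set

$$g_\alpha(y)=\mathbb E_P\,\psi(d(X,y)-\alpha(X)),\qquad\gamma(\alpha)=\sup_y\,(-g_\alpha(y))_+.$$

Taking $a=\alpha(x)$ in (2) and averaging gives

$$D^*(P,\varepsilon)\ge\mathbb E_P\alpha-\gamma(\alpha).\tag{3}$$

We call $\alpha$ a *certificate* for $P$ if $g_\alpha\ge0$. A lower bound of this form appears for unbiased estimation in [8, Proposition 5.4]. We first show that certificates are always tight, even when they are drawn from a restricted family.

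**Lemma 1** *Let $\mathcal A$ be a convex set of bounded measurable functions containing the nonnegative constants and all the functions $\min(a_m,N)$. If $D<D^*(\mathcal P,\varepsilon)$, there is a $P\in\mathcal P$ with the following property. For every $\eta>0$, some $\alpha\in\mathcal A$ has $\mathbb E_P\alpha\ge D$ and makes $\alpha-\eta$ a certificate for $P$.*

*Proof:* By Fatou's lemma, $\mathbb E_PR^N_m$ is lsc in $m$. Therefore

$$D^*(\mathcal P,\varepsilon)=\min_{m\in\mathcal M}\sup_N\sup_P\mathbb E_PR^N_m=\sup_N\sup_P\min_{m\in\mathcal M}\mathbb E_PR^N_m.\tag{4}$$

Here we first exchange the minimum with $\sup_N$, which is valid for increasing lsc functions on a compact set, and then apply the minimax theorem.

Choose $N$ and $P$ such that $D_N=\min_m\mathbb E_PR^N_m>D$. We may assume $\eta\le D_N-D$. We work with the distortion $d_N$, since a certificate for $d_N$ is also one for $d$.

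On $\{m:|m|\le2\}\times\mathcal A$, let $F(m,\alpha)=\mathbb E_P\alpha+\int g_\alpha\,dm$. This is linear and lsc in $m$, and concave in $\alpha$. For every $m$ we have $\sup_\alpha F\ge D_N$:

- If $|m|<1/\lambda$, large constants make $F$ arbitrarily large.
- If $m\in\mathcal M$, take $\alpha=\min(a_m,N)$.
- If $|m|>1$, take $\alpha=0$ and compare with the best constant output.

By the minimax theorem, some $\alpha\in\mathcal A$ satisfies

$$\mathbb E_P\alpha-2\gamma(\alpha)=\min_mF(m,\alpha)\ge D_N-\eta.$$

In particular $\mathbb E_P\alpha\ge D$. Since (3) gives $\mathbb E_P\alpha-\gamma(\alpha)\le D_N$, we also obtain $\gamma(\alpha)\le\eta$. Hence $g_{\alpha-\eta}\ge g_\alpha+\eta\ge0$. ■

To state the result, define

$$\Lambda(P,\alpha)=\inf_{y\in\mathcal Y}\frac{\mathbb E_P\,(d(X,y)-\alpha(X))_+}{\mathbb E_P\,(\alpha(X)-d(X,y))_+},$$

where a ratio with zero denominator is $\infty$.

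**Theorem 1** *In the setting of Section II, $D^*(\mathcal P,\varepsilon)=\sup_{P\in\mathcal P}D^*(P,\varepsilon)$, and some $Q^m$ attains this value. For every $D<D_{\max}(\mathcal P)$,*

$$\varepsilon^*(\mathcal P,D)=\log\ \sup_{P\in\mathcal P}\ \sup_{\alpha:\ \mathbb E_P\alpha>D}\Lambda(P,\alpha),\tag{5}$$

*where $\alpha$ is bounded and measurable.*

*Suppose also that $\mathcal X$ is a compact metric space, $d$ is finite and continuous, and $\mathcal P$ is closed. Let $\mathcal P_0=\{P\in\mathcal P:D_{\max}(P)=D_{\max}(\mathcal P)\}$, and let $y_P$ be any minimizer of $\mathbb E_Pd(X,y)$. Then $\varepsilon^*(\mathcal P,D_{\max}(\mathcal P))=0$, while*

$$\lim_{D\uparrow D_{\max}(\mathcal P)}\varepsilon^*(\mathcal P,D)=\log\sup_{P\in\mathcal P_0}\Lambda\big(P,d(\cdot,y_P)\big).\tag{6}$$

*Proof:* The first sentence follows from (4). A function $\alpha$ is a certificate exactly when $\Lambda(P,\alpha)\ge\lambda$. By (3) and Lemma 1, $D^*(\mathcal P,\varepsilon)>D$ if and only if some pair $(P,\alpha)$ has $\mathbb E_P\alpha>D$ and $\Lambda(P,\alpha)\ge\lambda$. This holds at $\lambda=1$, and the supremum of the $\lambda$ for which it holds is $e^{\varepsilon^*(\mathcal P,D)}$. This proves (5).

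Under the additional assumptions, the distortion of $Q^m$ is continuous in $x$. Indeed, it is a minimum over a fixed set of output laws, so its values at $x$ and $x'$ differ by at most $\sup_y|d(x,y)-d(x',y)|$. Hence $D^*(P,\varepsilon)$ is upper semicontinuous in $P$ and attains its supremum on $\mathcal P$.

By monotonicity, the limit in (6) is the supremum of the $\varepsilon$ with $D^*(\mathcal P,\varepsilon)=D_{\max}(\mathcal P)$. That equality holds exactly when some $P\in\mathcal P_0$ has $D^*(P,\varepsilon)=D_{\max}(P)$. We claim that this happens exactly when $\alpha=d(\cdot,y_P)$ is a certificate, which gives (6).

One direction is (3). For the other, suppose $g_\alpha(y)<0$. Output $y$ with probability $\lambda/(1+\lambda)$ if $d(x,y)<d(x,y_P)$, and with probability $1/(1+\lambda)$ otherwise. In the remaining cases output $y_P$. This channel is $\varepsilon$-private and has distortion $D_{\max}(P)+g_\alpha(y)/(1+\lambda)<D_{\max}(P)$. ■

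To recover the theorem of [1], take $p=p_{\max}$ and $\lambda\ge(1-p)/p$. The certificate given by

$$(1-p)\alpha(0)=\frac{\lambda p-(1-p)}{\lambda^2-1},\qquad p\,\alpha(1)=\frac{\lambda(1-p)-p}{\lambda^2-1}$$

has mean $1/(1+\lambda)$, which randomized response attains. Formula (6) gives the jump $\log\frac{1-p}{p}$.

The jump is not confined to discrete data. For a source on $[0,1]$ with median $\mu$ and absolute error, the infimum in $\Lambda$ is approached as $y\to\mu$, and the jump is

$$\log\min\left\{\frac{P(X\le\mu)}{P(X>\mu)},\ \frac{P(X\ge\mu)}{P(X<\mu)}\right\}.$$

For squared error and a nonconstant source on $[0,1]$, the ratio tends to one as $y\to\mathbb E_PX$, so there is no jump.

### B. Metric spaces with power distortion

We next need a converse that allows $\delta>0$. Such a channel need not have a base, so we compare each input with a weighted sample of other inputs. The following lemma holds for any distortion.

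**Lemma 2** *Let $\alpha\ge0$ be $P$-integrable, and let $w(x,x')\ge0$ be measurable. Suppose $Z(x)=\mathbb E_Pw(x,X)$ lies in $(0,\infty)$ whenever $\alpha(x)>0$. Suppose also that every pair $(x,y)$ with $d(x,y)<\alpha(x)$ satisfies*

$$w(x,x')\le(d(x',y)-\alpha(x'))_+\quad\text{for all }x',\tag{7}$$

$$\lambda\,\mathbb E_P(\alpha(X)-d(X,y))_+\le Z(x).\tag{8}$$

*Then $D^*(P,\varepsilon,\delta)\ge(1-\delta)\mathbb E_P\alpha$.*

*Proof:* Let $Q$ be $(\varepsilon,\delta)$-private, and put $\phi_x(y)=(\alpha(x)-d(x,y))_+$. Since $0\le\phi_x\le\alpha(x)$, integrating the privacy inequality over level sets gives

$$\int\phi_x\,dQ_x\le\lambda\int\phi_x\,dQ_{x'}+\delta\alpha(x).$$

For $\alpha(x)>0$, average this over $x'$ with law $w(x,x')P(dx')/Z(x)$, and then integrate over $x$ against $P$. For each $(x',y)$, conditions (7) and (8) give

$$\lambda\int_{\alpha>0}\frac{w(x,x')\phi_x(y)}{Z(x)}P(dx)\le(d(x',y)-\alpha(x'))_+.$$

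This is trivial if $\mathbb E_P\phi_X(y)=0$, and otherwise it follows from $\lambda/Z(x)\le1/\mathbb E_P\phi_X(y)$ wherever $\phi_x(y)>0$. By Tonelli's theorem, under $P\times Q$,

$$\mathbb E(\alpha(X)-d(X,Y))_+\le\delta\,\mathbb E\alpha(X)+\mathbb E(d(X,Y)-\alpha(X))_+.$$

Rearranging proves the claim. ■

Now let $d=\rho^r$, where $r\ge1$ and $\rho$ is a metric on $\mathcal X$ with compact closed balls. Assume $\mathbb E_Pd(X,x)<\infty$ for all $P\in\mathcal P$ and $x\in\mathcal X$. Let $\xi_P(x)$ be the unique solution $t$ of

$$\lambda\,\mathbb E_P(t-d(X,x))_+=\mathbb E_P(d(X,x)-t)_+,$$

that is, of $\mathbb E_P\psi(d(X,x)-t)=0$. This is the expectile [11] of $d(X,x)$ at level $1/(1+\lambda)$. Define

$$H(\mathcal P,\varepsilon)=\sup_{P\in\mathcal P}\mathbb E_P\,\xi_P(X).$$

The expectile is analogous to the Mettu–Plaxton radius in facility location [12], whose sum estimates the optimal cost within a constant factor [13].

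**Theorem 2** *Under these assumptions, for every $\varepsilon\ge0$ and $0\le\delta<1$, with $H=H(\mathcal P,\varepsilon)$,*

$$2^{-r}H\le D^*(\mathcal P,\varepsilon)\le2^rH,\tag{9}$$

$$\frac{(1-\delta)H}{2^{r-1}(1+2^r)}\le D^*(\mathcal P,\varepsilon,\delta)\le2^r(1-\delta)H.\tag{10}$$

*For $r=1$, neither constant in (9) can be improved, even for binary sources.*

*Proof:* Let $\kappa=2^{r-1}$, so that $d(x,x')\le\kappa(d(x,y)+d(x',y))$. Fix $P$ and write $\xi=\xi_P$. Monotonicity and homogeneity of $\psi$ give

$$\mathbb E_P\psi\big(d(X,x')-\kappa(\xi(x)+d(x,x'))\big)\le\kappa\,\mathbb E_P\psi(d(X,x)-\xi(x))=0.$$

Therefore

$$\xi(x')\le\kappa\big(\xi(x)+d(x,x')\big).\tag{11}$$

For the lower bound in (9), take $\alpha=\xi/(2\kappa)$. By (11), for every $y\in\mathcal X$,

$$d(X,y)-\alpha(X)\ge\tfrac12\big(d(X,y)-\xi(y)\big),$$

so $g_\alpha(y)\ge0$. Each truncation $\min(\alpha,N)$ is thus a certificate. Apply (3) and let $N\to\infty$.

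For the upper bound, let $\mathcal A$ consist of the bounded measurable $\alpha\ge0$ that satisfy (11) in place of $\xi$. This set is convex and contains the nonnegative constants. It contains $\min(a_m,N)$ because

$$\{y:d(x,y)\le a\}\subseteq\{y:d(x',y)\le\kappa(a+d(x,x'))\}.$$

Given $D<D^*(\mathcal P,\varepsilon)$ and $\eta>0$, take $P$ and $\alpha$ from Lemma 1. Since $\alpha(X)\ge\alpha(x)/\kappa-d(X,x)$,

$$0\le\mathbb E_P\psi\big(d(X,x)-\alpha(X)+\eta\big)\le\mathbb E_P\psi\big(2d(X,x)-\alpha(x)/\kappa+\eta\big).$$

By the definition of $\xi$, this forces $\alpha(x)\le2\kappa\xi(x)+\kappa\eta$. Averaging gives $D\le2\kappa H+\kappa\eta$, which proves (9). The upper bound in (10) follows from (1).

For the lower bound in (10), put $c=1/(\kappa(1+2\kappa))$ and $\beta=c(1+\kappa)$. Let $\alpha=c\xi$ on the support of $P$ and $\alpha=0$ elsewhere. If $d(x,y)<\alpha(x)$, then for every $x'$,

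$$\begin{aligned}d(x',y)-\alpha(x')&\ge d(x,x')/\kappa-c\xi(x)-c\kappa\big(\xi(x)+d(x,x')\big)\\&=\beta\big(d(x,x')-\xi(x)\big).\end{aligned}$$

Take $w(x,x')=\beta(d(x,x')-\xi(x))_+$. The positive parts of this inequality give (7). Its negative parts give (8), because

$$Z(x)=\beta\lambda\,\mathbb E_P(\xi(x)-d(x,X))_+.$$

This quantity is positive when $x$ is in the support and $\xi(x)>0$. Lemma 2 now applies.

Finally, a Bernoulli source with $p\le1/2$ has $D^*=\min\{p,1/(1+\lambda)\}$ and

$$H=p(1-p)\left(\frac1{p+\lambda(1-p)}+\frac1{1-p+\lambda p}\right).$$

The ratio $D^*/H$ tends to $1/2$ when $\lambda=1$ and $p\to0$. It tends to $2$ when $p=1/(1+\lambda)$ and $\lambda\to\infty$. ■

The theorem estimates the optimal distortion without any search over channels, with constants that do not depend on the dimension, the source or the privacy level. It also limits the benefit of $\delta$. For $r=1$, the simple scheme behind (1) is within a factor of six of the best $(\varepsilon,\delta)$-private channel.

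## IV. Norm distortion

Let $\mathcal X=\mathbb R^k$ and $d(x,y)=\|x-y\|^r$, for any norm and any $r>0$. Let $V$ be the volume of the unit ball, and put

$$\theta=\frac r{k+r},\qquad s^*=\frac{r(k+r)}k,\qquad\langle x\rangle=\max(1,\|x\|).$$

The mean of $\|z\|^r$ over a centered ball of radius $t$ is $(1-\theta)t^r$. Consequently,

$$\int(t^r-\|z\|^r)_+\,dz=\theta Vt^{k+r}.\tag{12}$$

Write $f_P$ for the density of the absolutely continuous part of $P$, and define

$$u_P(x)=\mathbb E_P\|X-x\|^r,\qquad J(P)=\int f_P(x)^{1-\theta}u_P(x)^\theta\,dx.$$

### A. Sources with light tails

Our channel favors a ball around the input, as the scalar piecewise mechanism [14] favors an interval. The radius varies with the input.

**Lemma 3** *Suppose $\sup_{\mathcal P}\mathbb E_P\|X\|^r<\infty$. Fix $b>1$, $\eta\in(0,1)$ and a positive, locally Lipschitz function $\sigma$ equal to $\|x\|^b$ outside a compact set. There are constants $C_1,C_2$ such that the following holds for all small $h>0$, with $B=C_1h^{-1/(b-1)}$. For every $\varepsilon$, one $\varepsilon$-private channel has distortion at most*

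$$(1-\theta)h^r\,\mathbb E_P\sigma(X)^r+\frac{(1+b\eta)^k}{\lambda Vh^k}\int_{\|y\|\le2B}\frac{u_P(y)}{\sigma(y)^k}\,dy+\frac{C_2B^r}\lambda\tag{13}$$

*under every $P\in\mathcal P$.*

*Proof:* Put $t(x)=\min(h\sigma(x),\eta\langle x\rangle)$. For small $h$, this equals $h\sigma$ and is $\eta$-Lipschitz on a fixed centered ball containing the exceptional set and the unit ball. Outside that ball it is a function of $\|x\|$ with slope at most $b\eta$. So $t$ is $b\eta$-Lipschitz.

Choose $C_1$ so that $(1-\theta)h^rB^{r(b-1)}=1$. For $\|x\|\le B$, let $W_x$ be uniform on the ball of radius $t(x)$ around $x$. For $\|x\|>B$, let $W_x=\pi_0$. In both cases the distortion of $W_x$ is at most $(1-\theta)h^r\sigma(x)^r$.

On the ball around $x$ we have $t(y)\le(1+b\eta)t(x)$. Hence every $W_x$ is dominated by

$$\nu=\pi_0+\frac{(1+b\eta)^k}{Vt(y)^k}\mathbf 1\{\|y\|\le2B\}\,dy.$$

It follows that

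$$Q_x=\frac{\nu+(\lambda-1)W_x}{|\nu|+\lambda-1}$$

is $\varepsilon$-private. Since $|\nu|\ge1$, its distortion is at most that of $W$ plus $\lambda^{-1}\int u_P\,d\nu$.

Now use $t^{-k}\le(h\sigma)^{-k}+(\eta\langle y\rangle)^{-k}$. Uniformly in $P$ we have $u_P(y)=O(\langle y\rangle^r)$, so the second summand and the atom contribute $O(B^r)$ to the integral. ■

**Theorem 3** *Let $\mathcal P$ be closed and convex, with $\sup_{\mathcal P}\mathbb E_P\|X\|^s<\infty$ for some $s>s^*$. Then $J^*=\max_{P\in\mathcal P}J(P)$ exists and is finite, and for every fixed $0\le\delta<1$,*

$$\lim_{\varepsilon\to\infty}e^{\theta\varepsilon}D^*(\mathcal P,\varepsilon,\delta)=(1-\delta)(\theta V)^{-\theta}J^*.$$

*In particular, if $J^*>0$, then as $D\to0$,*

$$\varepsilon^*(\mathcal P,D)=\frac{k+r}r\log\frac{J^*}D+\log\frac{k+r}{rV}+o(1).$$

*Proof:* Set $h=\lambda^{-1/(k+r)}$, so that $h^r=\lambda^{-\theta}$.

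We begin with the converse. Fix $P\in\mathcal P$ with $J(P)>0$, and write $f=f_P$ and $u=u_P$. The function $u$ is continuous and positive. Let $K$ be a compact set, null for the singular part of $P$, on which the restriction of $f$ is continuous and positive. For $\tau\in(0,1)$ define, on $K$,

$$\sigma(x)=\tau\left(\frac{u(x)}{\theta Vf(x)}\right)^{1/(k+r)},\qquad L=\max_K\sigma.$$

We apply Lemma 2 with

$$\alpha=(h\sigma)^r\mathbf 1_K,\qquad w(x,x')=\Big((\|x-x'\|-hL)_+^r-(hL)^r\Big)_+.$$

Condition (7) is the triangle inequality. By Dini's theorem, $Z\to u$ uniformly on $K$ as $h\to0$.

Suppose $d(x,y)<\alpha(x)$. Only points of $K$ within $2hL$ of $x$ contribute to the left side of (8). By uniform continuity and (12), that side is at most

$$(1+o(1))\,\lambda\theta Vf(x)(h\sigma(x))^{k+r}=(1+o(1))\,\tau^{k+r}u(x),$$

uniformly in $(x,y)$. So (8) holds for large $\varepsilon$, and

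$$\liminf_{\varepsilon\to\infty}\lambda^\theta D^*(P,\varepsilon,\delta)\ge(1-\delta)\tau^r(\theta V)^{-\theta}\int_Kf^{1-\theta}u^\theta.$$

Let $\tau\to1$, enlarge $K$ using Lusin's theorem, and take the supremum over $P$.

For achievability, (1) reduces the problem to $\delta=0$. Choose $b$ with $1+r/k<b<s/r$. Let $\mathcal V$ be the convex set of positive, locally Lipschitz functions equal to $\|y\|^{-bk}$ outside a compact set. For $v\in\mathcal V$, define

$$F(v,P)=(1-\theta)\mathbb E_P\,v(X)^{-r/k}+V^{-1}\int u_P(y)v(y)\,dy.$$

Apply Lemma 3 with $\sigma=v^{-1/k}$. The last term of (13) is $O(h^{k+r-r/(b-1)})=o(h^r)$. Letting $\eta\to0$ gives

$$\limsup_{\varepsilon\to\infty}\lambda^\theta D^*(\mathcal P,\varepsilon)\le\inf_{v\in\mathcal V}\sup_{P\in\mathcal P}F(v,P).\tag{14}$$

The function $F$ is convex in $v$. For fixed $v$, it is the $P$-expectation of a continuous function of order $O(\langle x\rangle^{br})$. Since $br<s$, it is finite, linear and continuous on $\mathcal P$. The class $\mathcal P$ is compact by Prokhorov's theorem. Hence the right side of (14) equals $\max_P\inf_vF(v,P)$, and it remains to show that

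$$\inf_{v\in\mathcal V}F(v,P)=(\theta V)^{-\theta}J(P).\tag{15}$$

The integrand $(1-\theta)fv^{-r/k}+uv/V$ is minimized pointwise at $v^*=(\theta Vf/u)^{1-\theta}$, where its value is $(\theta V)^{-\theta}f^{1-\theta}u^\theta$. This proves "$\ge$".

For the reverse inequality, set $v^*=\infty$ on a Lebesgue null set carrying the singular part of $P$. Let $v_0=\langle y\rangle^{-bk}$, and let $v_n$ be $v^*$ clipped to $[v_0/n,nv_0]$. Since $v_n$ lies between $v_0$ and $v^*$, convexity bounds each integrand at $v_n$ by its value at $v_0$. Dominated convergence gives $F(v_n,P)\to(\theta V)^{-\theta}J(P)$.

For fixed $n$, the ratio $v_n/v_0$ is a limit of Lipschitz functions that take values in $[1/n,n]$ and equal one outside a compact set. The convergence can be taken almost everywhere for both $P$ and Lebesgue measure. A second application of dominated convergence proves (15). ■

For scalar data and squared error, the theorem reads

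$$D^*(\mathcal P,\varepsilon,\delta)\sim(1-\delta)\left(\frac3{4e^\varepsilon}\right)^{2/3}\max_{P\in\mathcal P}\int f_P(x)^{1/3}\big((x-\mathbb E_PX)^2+\operatorname{Var}_PX\big)^{2/3}dx,$$

provided the maximum is positive.

The scalar exponents also occur for optimal additive noise [15]. The point-density argument is modeled on Zador's theorem for quantization [16], from which the result differs in two ways. The factor $u_P$ appears because every output must sometimes be produced by distant inputs. Also, the balls may overlap, so the constant depends on the shape of the unit ball only through its volume and the distortion $u_P$.

### B. Sources with heavy tails

Sarwate and Sankar anticipated that the range of a continuous source could cause difficulty. We make this precise for the classes

$$\mathcal P_s=\{P:\mathbb E_P\|X\|^s\le1\}.$$

When $s>s^*$, Theorem 3 gives distortion of order $e^{-\theta\varepsilon}$.

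**Theorem 4** *Fix $0\le\delta<1$.*

*(a) If $s=r$, then $D^*(\mathcal P_s,\varepsilon,\delta)=1-\delta$ for every $\varepsilon$.*

*(b) If $r<s<s^*$, then $D^*(\mathcal P_s,\varepsilon,\delta)=\Theta(e^{-(1-r/s)\varepsilon})$ as $\varepsilon\to\infty$.*

*(c) If $s=s^*$, then as $\varepsilon\to\infty$,*

$$D^*(\mathcal P_s,\varepsilon,\delta)\sim(1-\delta)\left(\frac{k^2}{r^2}\,\varepsilon e^{-\varepsilon}\right)^\theta.$$

*Proof:* By (1), it suffices to prove the upper bounds for $\delta=0$. Put $b=s/r$.

For the lower bounds in (a) and (b), take $P=(1-p)\pi_0+p\pi_z$ with $\|z\|=p^{-1/s}$. For $\tau\in(0,1)$, let

$$\alpha=(\tau\|z\|)^r\mathbf 1_{\{z\}},\qquad w(z,x')=((1-\tau)\|z\|)^r\mathbf 1\{x'=0\}.$$

Lemma 2 applies when $\lambda p\tau^r\le(1-p)(1-\tau)^r$, and it gives the lower bound $(1-\delta)\tau^rp^{1-r/s}$. For (a), let $p\to0$ and then $\tau\to1$. The constant output $0$ gives the matching upper bound. For (b), take $\tau=1/2$ and $p=1/(1+\lambda)$.

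For the upper bound in (b), use Lemma 3 with $\sigma=\langle x\rangle^b$ and $h^r=\lambda^{-(1-r/s)}$. Then $B=\Theta(\lambda^{1/s})$ and $\mathbb E_P\sigma^r\le2$. The integral in (13) is $O(B^{k+r-bk})$, because $k+r-bk>0$. Since $h^{-k}=\Theta(B^{k(b-1)})$, all three terms are $O(h^r)$.

For (c), we have $b=1+r/k$. Define $h$ by $h^{k+r}=k^2\varepsilon/(r^2\lambda)$. We must show that $D^*\sim(1-\delta)h^r$.

For the upper bound, use $\sigma(x)=\max(a,\|x\|)^b$ with $a>0$, so that $\mathbb E_P\sigma^r\le1+a^s$. Uniformly on $\mathcal P_s$, we have $u_P(y)\le(1+o(1))\|y\|^r$ as $\|y\|\to\infty$. The integral in (13) is therefore at most $(1+o(1))kV\log B$, where $\log B\sim k\varepsilon/(r(k+r))$. Thus (13) is at most

$$h^r\big[(1-\theta)(1+a^s)+\theta(1+b\eta)^k+o(1)\big],$$

its last term being $O(h^r/\varepsilon)$. Let $a,\eta\to0$.

For the lower bound, put $A=(\lambda/\varepsilon^2)^{1/s}$ and $K=\{1\le\|x\|\le A\}$. Give $P$ the density

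$$f(x)=\frac{\|x\|^{-s-k}}{kV\log A}\qquad(x\in K),$$

and place its remaining mass at $0$. Then $\mathbb E_P\|X\|^s=1$ and $P(\{0\})\to1$. Let $\omega=hA^{b-1}$, and note that $\omega^{k+r}=k^2/(r^2\varepsilon)\to0$. For $\tau\in(0,1)$ take

$$\alpha(x)=(\tau h\|x\|^b)^r\mathbf 1_K(x),\qquad w(x,x')=((1-\omega)\|x\|)^r\mathbf 1\{x'=0\}.$$

If $d(x,y)<\alpha(x)$, then $\|x-y\|\le\omega\|x\|$. Hence (7) holds, and $Z(x)=(1-o(1))\|x\|^r$. Moreover, every point contributing to the left side of (8) has norm $(1+o(1))\|x\|$, uniformly. By (12), that side is at most

$$(1+o(1))\,\lambda\theta Vf(x)\big(\tau h\|x\|^b\big)^{k+r}=(1+o(1))\,\tau^{k+r}\|x\|^r.$$

Here we used $b(k+r)-s-k=r$, $\log A\sim\varepsilon/s$ and $\theta ks=r^2$. So (8) holds for large $\varepsilon$. Lemma 2 gives $D^*\ge(1-\delta)\tau^rh^r$, and we let $\tau\to1$. ■

Part (a) is an extreme form of the discontinuity in [1]. If only the $r$-th moment is bounded, no finite $\varepsilon$ improves on a constant output under pure privacy. Part (c) shows that the moment condition in Theorem 3 cannot be weakened to $s=s^*$. For scalar squared error, the critical moment is the sixth.

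## V. Conclusion

We have extended the binary tradeoff of [1] to general distortions, and evaluated it for metric and continuous sources. Our converses each use one source at a time. They therefore also apply to a trusted curator who holds $n$ i.i.d. records and may use any differentially private block mechanism: averaging over the other records produces a private channel for each coordinate.

Two other lines of work are related. Ravi [6] gives, for finite decision problems, a privacy level below which no channel helps whatever the hypotheses. Formula (6) instead gives the threshold for a specified class of sources. Moment conditions also govern locally private estimation of a population mean [17], whereas we reproduce the individual records.

Several questions remain. We do not know whether the lower constant in (10), which is $1/3$ for $r=1$, can be raised to $1/2$. Theorem 4(b) determines the order of the distortion but not its constant. Finally, Theorems 3 and 4 fix the dimension, and it would be useful to know the leading constant when $k$ grows with $\varepsilon$.
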